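\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[cm]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\gap}{gap}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
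\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\title{A Note on the Limits of Context Diversity in \\ Contextual Combinatorial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The determinant inequality with which \citet{oetomo2019} bound the regret of C$^2$UCB is tight when the contexts played in each round are co-linear. We determine how far regret can fall when they are not. If the moment matrix of every super arm has eigenvalues proportional to $\mu_1\le\dots\le\mu_d=1$, then for large $n$ the minimax regret for a sum of $k$ scores is
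$\Theta\big(\big(kn\log n\sum_{j}\min\{j,1/\mu_j\}\big)^{1/2}\big)$.
Orthonormal super arms are as hard as co-linear ones whenever $k\le d/2$, and no amount of diversity saves more than a factor of order $\sqrt d$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{oetomo2019} repair the regret analysis of the C$^2$UCB bandit \citep{qin2014} by proving that the moment matrices $\bV_t=\bV+\sum_{s\le t}\sum_{i\in S_s}\bx_s(i)\bx_s(i)^T$ satisfy
\begin{align}
\det(\bV_n)\ge\det(\bV)\prod_{t=1}^n\Big(1+\sum_{i\in S_t}\|\bx_t(i)\|^2_{\bV_{t-1}^{-1}}\Big)\;.\label{eq:source}
\end{align}
They also identify the case of equality, in which the contexts played within each round are co-linear. C$^2$UCB was designed to recommend \emph{diverse} sets of items, which are far from this case. One may therefore hope to turn the slack in \eqref{eq:source} into a better regret bound. We find the best possible such bound, for every degree of diversity.

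In round $t\in[n]$ the learner is shown contexts $\bx_t(i)$, $i\in[m]$, in the unit ball of $\R^d$, where $d\ge2$. It is also shown a family of feasible super arms $S\subseteq[m]$ with $|S|\le k$, and reward functions $f_t(S,\cdot):\R^S\to\R$ that are $C$-Lipschitz in the Euclidean norm. Let $\bX_t(S)$ have the contexts of $S$ as its columns. The learner plays $S_t$ and observes the scores $\by_t=\bX_t(S_t)^T\bt+\boldsymbol{\epsilon}_t$, where $\bt$ is unknown and $\|\bt\|\le1$. Conditionally on everything that precedes it, $\boldsymbol{\epsilon}_t$ has mean zero and covariance at most $\bI$. The regret is
\[
R_n=\E\sum_{t=1}^n\gap_t(S_t,\bt)\;,\qquad
\gap_t(S,\bt)=\max_{S'\text{ feasible}}f_t\big(S',\bX_t(S')^T\bt\big)-f_t\big(S,\bX_t(S)^T\bt\big)\;.
\]
The \emph{linear reward} is $f_t(S,\mathbf{r})=Ck^{-1/2}\sum_{i\in S}r_i$. It is monotone, as \citet{qin2014} require, and it is the plain sum of scores when $C=\sqrt k$.

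A \emph{profile} is a sequence $0\le\mu_1\le\dots\le\mu_d=1$ with at most $k$ non-zero terms. A super arm with context matrix $\bX$ \emph{has profile} $\mu$ if $\lambda_j(\bX\bX^T)=\mu_j\lambda_d(\bX\bX^T)$ for all $j$, and \emph{profile at least} $\mu$ if this holds with $\ge$. Co-linear super arms have profile $(0,\dots,0,1)$, and every super arm has at least this profile. Let $\kappa=\kappa(\mu)$ be the unique positive solution of
\begin{align}
\kappa=\sum_{j=1}^d\frac1{1+\kappa\mu_j}\;.\label{eq:kappa}
\end{align}
Since $\kappa(1+\kappa)\ge d$, we have $1\le\sqrt{d/2}\le\kappa<d$. Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Let $\mu$ be any profile and let $n\ge20\kappa^2$. For every algorithm there is an instance in which all feasible super arms have profile $\mu$ and
\[
R_n\ge\frac{C\kappa}{104}\sqrt{n\log(n/\kappa^2)}\;.
\]
The instance has the linear reward and independent standard Gaussian noise. Its contexts are fixed before play begins, and $\lambda_d(\bX\bX^T)\le1$ for all its super arms.
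\end{theorem}

The bound is attained for every profile, even against a stronger environment.

\begin{theorem}\label{thm:upper}
Suppose that all feasible super arms have profile at least $\mu$ and satisfy $\lambda_d(\bX\bX^T)\le\ell$, as they always do for $\ell=k$. Put $\Lambda=1+2\log(1+n\ell/\kappa^2)$. There is an algorithm which, given $n,\kappa,\ell$ and $C$, guarantees
\[
R_n\le C\kappa\big(7\sqrt{n\Lambda}+8\sqrt\ell\,\Lambda\big)\;,
\]
even if contexts, feasible families and reward functions are chosen adaptively.
\end{theorem}

For $\ell\ge1$ and $n\ge20\ell^2\kappa^2$ the two theorems agree up to a universal constant. The minimax regret is then
\begin{align}
\Theta\Big(C\kappa\sqrt{n\log(n/\kappa^2)}\Big)\;,\qquad\text{where}\qquad
\tfrac12\kappa^2\le\sum_{j=1}^d\min\{j,1/\mu_j\}\le3\kappa^2\;.\label{eq:rate}
\end{align}
Section~\ref{sec:example} constructs the hard super arms, and Sections~\ref{sec:lower} and~\ref{sec:upper} prove the theorems. Section~\ref{sec:implications} verifies the estimate of $\kappa$ in \eqref{eq:rate} and treats orthonormal super arms. It also shows that C$^2$UCB, with the regularisation assumed by \citet{oetomo2019}, can miss essentially all of the available gain.

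For the sum of scores, \citet{takemura2021} prove an upper bound $\tilde O(d\sqrt{kn}+dk)$ and a lower bound that matches it up to logarithms. Their hard instances offer $k$ copies of each context, so they say nothing about diverse super arms. \citet{chan2021} use the geometry of the contexts to reduce the additive term, but not the leading one. With the linear reward our problem is a case of linear partial monitoring \citep{kirschner2023,digennaro2025}. The general bound of \citet{kirschner2023} pays for the total information gain $\frac12\log(\det(\bV_n)/\det(\bV))$, whose worst case remains of order $d\log n$ however diverse the super arms are. We know of no earlier determination of the minimax regret as a function of the profile.

Several ingredients are borrowed. The lower bound uses the standard hypercube argument \citep[Chapter 24]{lattimore2020book}. Its factor $\sqrt{\log n}$ comes from the multi-scale construction that \citet{li2019} introduced for $k=1$. The upper bound adapts the posterior log-determinant potential of \citet{hamidi2021} and the decoupling argument of \citet{russo2016}. It removes the prior by round-by-round duality, as in exploration by optimisation \citep{lattimore2020exo,lattimore2021}. The dependence on the profile comes from Lemmas~\ref{lem:frame}, \ref{lem:det} and~\ref{lem:step}.

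\paragraph{Notation.} Eigenvalues of a symmetric $d\times d$ matrix are listed as $\lambda_1(\bA)\le\dots\le\lambda_d(\bA)$, and $\preceq$ is the positive semi-definite order. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\bx\|_{\bA}^2=\bx^T\bA\bx$, $\be_j$ for the standard basis vectors and $\mathbf1$ for the all-ones vector. Logarithms are natural unless a base is shown, and $1/0=\infty$.

\paragraph{Matrix Inequalities.} We use three standard facts.
\begin{itemize}
\item[(F1)] If $\bA,\bB\succeq0$, then $\Tr(\bA\bB)\ge\sum_j\lambda_j(\bA)\lambda_{d+1-j}(\bB)$ \citep[Section 9.H]{marshall2011}.
\item[(F2)] The map $\bA\mapsto\Tr\big((\bI+\bA)^{-1}\big)$ is convex on $\bA\succeq0$.
\item[(F3)] If $\bA,\bB\succ0$, then $\Tr(\bA\bB)-\log\det(\bA\bB)-d\ge0$, with equality when $\bB=\bA^{-1}$.
\end{itemize}

\section{An Example}\label{sec:example}

Slack in \eqref{eq:source} need not carry any useful information.

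\begin{example}
Take $d=3$, $k=2$, $n=1$ and $\bV=2\bI$. For a unit vector $\bb\perp\be_3$, play the orthonormal pair $(\bb+\be_3)/\sqrt2$ and $(\bb-\be_3)/\sqrt2$. Then \eqref{eq:source} is strict, since $\det(\bV_1)/\det(\bV)=9/4>2$. Yet if $\theta_3=0$, the two scores have exactly the law they would have if both contexts were $\bb/\sqrt2$.
\end{example}

The example hides its diversity in a spare coordinate, and a general profile leaves no coordinate to spare. Instead we start from a single super arm and turn its sum in any required direction by a reflection. The reflection moves each of $\be_1,\dots,\be_{d-1}$ only a little, so coordinates that were poorly observed stay poorly observed.

\begin{lemma}\label{lem:frame}
For every profile $\mu$ and every non-zero $\bb\in\R^d$ there is a $d\times k$ matrix $\bX=\bX[\bb]$ with
\[
\bX\mathbf1=\sqrt k\,\bb\;,\qquad
\lambda_j(\bX\bX^T)=\|\bb\|^2\mu_j\quad(j\le d)\;,\qquad
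\|\bX^T\be_j\|^2\le3\big(\|\bb\|^2\mu_j+b_j^2\big)\quad(j<d)\;.
\]
\end{lemma}

\begin{proof}
By scaling we may assume $\|\bb\|=1$. By setting $\bX[-\bb]=-\bX[\bb]$ where necessary, we may assume $b_d\le0$. At most $k$ of the $\mu_j$ are non-zero, so there is a $d\times k$ matrix $\bY$ with orthogonal rows, whose $j$th row has squared length $\mu_j$ and whose last row is $\mathbf1^T/\sqrt k$. Then $\bY\mathbf1=\sqrt k\,\be_d$ and $\|\bY\|=1$.

Let $\bw=\bb-\be_d$, so that $\|\bw\|^2=2-2b_d\ge2$. The reflection $\bR=\bI-2\bw\bw^T/\|\bw\|^2$ sends $\be_d$ to $\bb$, and hence $\bX=\bR\bY$ has the first two properties. For $j<d$ we have $\|\bR\be_j-\be_j\|=2|b_j|/\|\bw\|\le\sqrt2|b_j|$. Therefore
\[
\|\bX^T\be_j\|=\|\bY^T\bR\be_j\|\le\sqrt{\mu_j}+\sqrt2\,|b_j|\le\sqrt{3(\mu_j+b_j^2)}\;.\qedhere
\]
\end{proof}

The columns of $\bX[\bb]$ have norm at most $\|\bb\|$. As a super arm, it has profile $\mu$ and linear reward $C\,\bb^T\bt$.

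\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We keep two integers free for later use: a number of hard coordinates $1\le p\le d-1$, and a number of stages $1\le L\le\log_{20}(n/\kappa^2)$. Each stage has $N=\lfloor n/L\rfloor\ge n/(2L)$ rounds. Any remaining rounds repeat the last stage, and we discard their regret. Put
\[
\Delta=\frac{\kappa}{5\sqrt N}\;,\qquad
\beta_j=\frac1{\sqrt{\kappa(1+\kappa\mu_j)}}\;,\qquad
\bv(\bu)=\sum_{j=1}^p\beta_ju_j\be_j\quad\text{for }\bu\in\{-1,1\}^p\;.
\]
By \eqref{eq:kappa} we have $\sum_{j\le d}\beta_j^2=1$, so $\|\bv(\bu)\|\le1$. Also,
\begin{align}
\beta_j^2(\mu_j+\beta_j^2)\le\beta_j^2(\mu_j+1/\kappa)=1/\kappa^2\;.\label{eq:balance}
\end{align}

\paragraph{The instance.} Draw $\bsig_1,\dots,\bsig_L$ independently and uniformly from $\{-1,1\}^p$, and let
\[
\bphi_s=\sum_{h=1}^s4^{-h}\bv(\bsig_h)\;,\qquad \bt=\tfrac12\be_d+\bphi_L\;.
\]
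Then $\|\bphi_s\|\le1/3$ and $\|\bt\|\le1$. Every round of stage $s$ offers $2^p$ disjoint super arms, indexed by $\bu\in\{-1,1\}^p$. Super arm $\bu$ has contexts $\bX[\bb_s(\bu)]$, where
\[
\bb_s(\bu)=4^s\Delta\Big(\bv(\bu)-2\big(\bv(\bu)^T\bphi_{s-1}\big)\be_d\Big)\;.
\]
These contexts are admissible, because
\begin{align}
\|\bb_s(\bu)\|^2\le\tfrac32\,16^s\Delta^2\le\frac{3L\,16^L\kappa^2}{25n}\le\frac{3L}{25}\Big(\frac45\Big)^L\le1\;.\label{eq:norm}
\end{align}

\paragraph{The cost of a wrong sign.} The last coordinate cancels the earlier stages, leaving
\[
\bb_s(\bu)^T\bt=4^s\Delta\,\bv(\bu)^T(\bphi_L-\bphi_{s-1})
=\Delta\sum_{j=1}^p\beta_j^2u_j\Big(\sigma_{s,j}+\sum_{h>s}4^{s-h}\sigma_{h,j}\Big)\;.
\]
The bracket has the sign of $\sigma_{s,j}$ and absolute value at least $2/3$. Thus $\bsig_s$ is optimal in stage $s$, and playing $\bu$ costs at least
\begin{align}
\tfrac43\,C\Delta\sum_{j:\,u_j\ne\sigma_{s,j}}\beta_j^2\;.\label{eq:cost}
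\end{align}

\paragraph{The probability of a wrong sign.} Fix $s$ and $j\le p$, and fix all signs other than $\sigma_{s,j}$. Let $P_+$ and $P_-$ be the two resulting laws of the interaction up to the end of stage $s$. The contexts of stages $1,\dots,s$ do not depend on $\sigma_{s,j}$, and the two parameters differ by $2\cdot4^{-s}\beta_j\be_j$. By Lemma~\ref{lem:frame} and \eqref{eq:norm}, every super arm of stage $h$ satisfies
\begin{align}
\|\bX^T\be_j\|^2\le\tfrac92\,16^h\Delta^2(\mu_j+\beta_j^2)\;.\label{eq:row}
\end{align}
The chain rule for relative entropy and \eqref{eq:balance} now give
\[
\mathrm{KL}(P_+\|P_-)\le\sum_{h=1}^sN\cdot\tfrac12\big(2\cdot4^{-s}\beta_j\big)^2\cdot\tfrac92\,16^h\Delta^2(\mu_j+\beta_j^2)
\le\frac{9N\Delta^2}{\kappa^2}\cdot\frac{16}{15}<\frac12\;.
\]
By Pinsker's inequality, $P_+$ and $P_-$ are within $1/2$ in total variation. So in each round of stage $s$, the learner plays $u_j\ne\sigma_{s,j}$ with probability at least $1/4$ on average over the signs.

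Summing \eqref{eq:cost} over the $LN$ rounds, we find that some choice of signs has
\begin{align}
R_n\ge\frac{CLN\Delta}3\sum_{j=1}^p\beta_j^2=\frac{CL\sqrt N}{15}\sum_{j=1}^p\frac1{1+\kappa\mu_j}\;.\label{eq:general}
\end{align}
Take $L=\lfloor\log_{20}(n/\kappa^2)\rfloor\ge\frac16\log(n/\kappa^2)$. Then $L\sqrt N\ge\sqrt{nL/2}$, and so
\begin{align}
R_n\ge\frac C{52}\sqrt{n\log(n/\kappa^2)}\;\sum_{j=1}^p\frac1{1+\kappa\mu_j}\;.\label{eq:generallog}
\end{align}
For $p=d-1$ the sum omits only the smallest term of \eqref{eq:kappa}, so it is at least $\kappa/2$. This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Dividing the rewards by $C$, we may take $C=1$. We first prove a determinant inequality that takes the place of \eqref{eq:source}. We then bound the regret of one round under an arbitrary prior, and finally remove the prior.

For $\bS\succeq0$ and $\tau>0$, define
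\[
\Psi(\bS,\tau)=\log\det(\bI+\tau\bS)\;,\qquad
\bZ=\bS(\bS+\bI/\tau)^{-1}\;,\qquad
\bW=\bS(\bS+\bI/\tau)^{-1}\bS\;.
\]
Diagonalising $\bS$ shows that
\begin{align}
0\preceq\bZ\preceq\bI\;,\qquad \bS=\bW+\bZ/\tau\;,\qquad \bW\succeq\bZ^2/\tau\;.\label{eq:ZW}
\end{align}
For a super arm with contexts $\bX$ and profile at least $\mu$, write
\begin{gather*}
\bA=\bX\bX^T\;,\qquad a=\lambda_d(\bA)\;,\qquad \bB=\bX^T\bS\bX\;,\qquad g=\Tr(\bA\bW)+a/\tau\;,\\
\bS'=\bS-\bS\bX(\bI+\bB)^{-1}\bX^T\bS\;,\qquad \tau'=\tau+a/\kappa\;.
\end{gather*}
Here $\bS$ will be the covariance of a prior, and $\bS'$ its linear least squares update.

\begin{lemma}\label{lem:det}
With this notation,
\begin{gather}
\frac a{\kappa\tau}\Tr(\bZ)\le\frac12\Tr(\bA\bW)+\frac{3a}{2\tau}\;,\label{eq:count}\\
\Psi(\bS,\tau)-\Psi(\bS',\tau')+2\kappa\log\frac{\tau'}\tau\ge\frac g{2(1+g)}\;.\label{eq:det}
\end{gather}
\end{lemma}

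\begin{proof}
The maximum of $z-uz^2/2$ over $z\in[0,1]$ is $1-u/2$ for $0\le u\le1$, and $1/(2u)$ for $u\ge1$. In both cases it is at most $\frac3{2(1+u)}$. Apply this to the eigenvalues $z_1\ge\dots\ge z_d$ of $\bZ$, with $u=\kappa\mu_j$. By \eqref{eq:kappa},
\[
\Tr(\bZ)\le\frac\kappa2\sum_j\mu_jz_j^2+\frac{3\kappa}2\;.
\]
By \eqref{eq:ZW} and (F1), $\Tr(\bA\bW)\ge\Tr(\bA\bZ^2)/\tau\ge(a/\tau)\sum_j\mu_jz_j^2$. This proves \eqref{eq:count}.

For \eqref{eq:det} we may assume $\bS\succ0$, by continuity. For $s\in[0,1]$ let $\bS_s=(\bS^{-1}+s\bA)^{-1}$ and $\tau_s=\tau+sa/\kappa$, and let $\bZ_s,\bW_s$ be the corresponding matrices. By the Woodbury identity this path ends at $(\bS',\tau')$. The left side of \eqref{eq:det} is thus $F(1)-F(0)$, where
\[
F(s)=2\kappa\log\tau_s+\log\det(\bS_s^{-1})-\log\det(\bS_s^{-1}+\tau_s\bI)\;.
\]
Since $(\bS_s^{-1}+\tau_s\bI)^{-1}=\bZ_s/\tau_s$, differentiating and applying \eqref{eq:count} at $(\bS_s,\tau_s)$ gives
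\[
F'(s)=\frac{2a}{\tau_s}+\Tr(\bA\bW_s)-\frac a{\kappa\tau_s}\Tr(\bZ_s)\ge\frac12\Big(\Tr(\bA\bW_s)+\frac a{\tau_s}\Big)\;.
\]
We compare the last two terms with their values at $s=0$. By \eqref{eq:ZW}, $\|\bB\|\le g$. Moreover $\bS_s\bX=\bS\bX(\bI+s\bB)^{-1}$ and $(\bS_s+\bI/\tau_s)^{-1}\succeq(\bS+\bI/\tau)^{-1}$. Hence
\[
\Tr(\bA\bW_s)=\Tr\big(\bX^T\bS_s(\bS_s+\bI/\tau_s)^{-1}\bS_s\bX\big)
\ge\Tr\big((\bI+s\bB)^{-2}\bX^T\bW\bX\big)\ge\frac{\Tr(\bA\bW)}{(1+sg)^2}\;.
\]
As $\kappa\ge1$, we also have $\tau_s/\tau\le1+sg\le(1+sg)^2$. Therefore $F'(s)\ge\frac12g(1+sg)^{-2}$, and integrating over $[0,1]$ yields \eqref{eq:det}.
\end{proof}

Now fix a round, and drop its index.

\begin{lemma}\label{lem:step}
Let $\tau>0$, and let $\bt$ have any distribution $\nu$ on the unit ball, with covariance $\bS$. Let $S^*$ be the optimal super arm for $\bt$, with ties broken in a fixed order, and let $S$ be a copy of $S^*$ independent of $\bt$. With $\gamma=\E\big[g(S)/(1+g(S))\big]$,
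\[
\E\gap(S,\bt)\le\sqrt{18\kappa\gamma}+4\sqrt\ell\,\gamma\;.
\]
\end{lemma}

\begin{proof}
In this proof $\bX,\bA,a$ and $g$ refer to $S^*$. Let $\bt'$ be an independent copy of $\bt$, and put $\bxi=\bt-\bt'$, so that $\E\bxi\bxi^T=2\bS$. The pairs $(S,\bt)$ and $(S^*,\bt')$ have the same law, and so
\[
\E\gap(S,\bt)=\E\big[f(S^*,\bX^T\bt)-f(S^*,\bX^T\bt')\big]\le\E\|\bX^T\bxi\|\;.
\]
The event $g>1$ has probability at most $2\gamma$, so it contributes at most $4\sqrt\ell\,\gamma$.

Let $\chi$ be the indicator of $g\le1$. Put $\bb=\chi\bA\bxi/\|\bX^T\bxi\|$, or $\bb=\mathbf0$ if the denominator vanishes. Then $\chi\|\bX^T\bxi\|=\bb^T\bxi$ and $\bb\bb^T\preceq\chi\bA$. It remains to bound $\E\,\bb^T\bxi$. Put $\bQ=\E[\chi\bA]$ and $\bar a=\E[\chi a]$. We may assume $\bar a>0$, since otherwise $\bb=\mathbf0$ almost surely.

Work in an orthonormal eigenbasis of $\bQ$, and write $Q_{jj}=\bar aq_j$ and $\E b_j^2=\bar ar_j$. Then $r_j\le q_j$ and $\sum_jr_j\le1$. The matrix $\bQ/\bar a$ is a convex combination of matrices $\bA/a$, so (F2) and \eqref{eq:kappa} give $\sum_j(1+\kappa q_j)^{-1}\le\kappa$. Let $\bU$ be diagonal with $U_{jj}=\bar aq_j/(1+\kappa q_j)$. For $q_j>0$ we have
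\[
\frac{r_j}{q_j}=\frac{r_j/q_j+\kappa r_j}{1+\kappa q_j}\le\frac1{1+\kappa q_j}+\kappa r_j\;,
\qquad\text{and hence}\qquad
\sum_{j:\,q_j>0}\frac{\E b_j^2}{U_{jj}}=\sum_{j:\,q_j>0}\Big(\frac{r_j}{q_j}+\kappa r_j\Big)\le3\kappa\;.
\]
Next, $\bU\preceq\bQ$ and $\bU\preceq(\bar a/\kappa)\bI$. Using \eqref{eq:ZW}, and then the expectation of $\chi$ times \eqref{eq:count},
\[
\Tr(\bU\bS)\le\Tr(\bQ\bW)+\frac{\bar a}{\kappa\tau}\Tr(\bZ)
\le\frac32\Big(\Tr(\bQ\bW)+\frac{\bar a}\tau\Big)=\frac32\,\E[\chi g]\le3\gamma\;.
\]
Since $b_j=0$ almost surely when $q_j=0$, the Cauchy--Schwarz inequality gives $(\E\,\bb^T\bxi)^2\le3\kappa\cdot2\Tr(\bU\bS)\le18\kappa\gamma$.
\end{proof}

\paragraph{The algorithm.} The learner keeps a state $(\bc,\bH,\tau)$ with $\bc\in\R^d$ and $\bH\succ0$, starting from $(\mathbf0,\kappa\bI,\kappa)$. The potential of a state is
\[
\Phi(\bt;\bc,\bH,\tau)=\|\bt-\bc\|_{\bH}^2+\Tr(\bH/\tau)-\log\det(\bH/\tau)-d\;.
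\]
It is non-negative by (F3), and initially at most $\kappa$. A \emph{move} is a tuple $\pi=(S,\bc_0,\bK,\bH')$ with $S$ feasible and $\bH'\succ0$. It plays $S$, observes $\by$, and passes to the state $(\bc_0+\bK\by,\bH',\tau')$, where $\tau'=\tau+a/\kappa$ as above. By the assumption on the noise, the expected potential after the move is at most
\[
\Phi_\pi(\bt)=\Phi(\bt;\bc_0+\bK\bX^T\bt,\bH',\tau')+\Tr(\bK^T\bH'\bK)\;.
\]
Put $\eta=\sqrt{n/\Lambda}$ and $\omega=2\eta+8\sqrt\ell$, and consider the continuous function
\[
J_\pi(\bt)=\gap(S,\bt)+\omega\Big(\Phi_\pi(\bt)-\Phi(\bt;\bc,\bH,\tau)-2\kappa\log\frac{\tau'}\tau\Big)-\frac{5\kappa}\eta\;.
\]
The algorithm draws its move from a finitely supported distribution for which
\begin{align}
\E_\pi J_\pi(\bt)<0\qquad\text{for all }\|\bt\|\le1\;.\label{eq:mixture}
\end{align}

\paragraph{Such a distribution exists.} Let $\nu$ be a distribution on the unit ball, with mean $\bar\bt$ and covariance $\bS$. By (F3),
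\[
\E_\nu\Phi(\bt;\bc,\bH,\tau)\ge\Tr\big(\bH(\bS+\bI/\tau)\big)-\log\det(\bH/\tau)-d\ge\Psi(\bS,\tau)\;.
\]
Complete each feasible $S$ to a move by taking
\[
\bK=\bS\bX(\bI+\bB)^{-1}\;,\qquad \bc_0=(\bI-\bK\bX^T)\bar\bt\;,\qquad \bH'=(\bS'+\bI/\tau')^{-1}\;.
\]
Then $(\bI-\bK\bX^T)\bS(\bI-\bK\bX^T)^T+\bK\bK^T=\bS'$, so the equality case of (F3) gives $\E_\nu\Phi_\pi=\Psi(\bS',\tau')$. Draw $S$ as in Lemma~\ref{lem:step}. By that lemma and \eqref{eq:det}, the average of $\E_\nu J_\pi$ is at most
\[
\sqrt{18\kappa\gamma}+4\sqrt\ell\,\gamma-\frac{\omega\gamma}2-\frac{5\kappa}\eta
=\sqrt{18\kappa\gamma}-\eta\gamma-\frac{5\kappa}\eta\le\frac{9\kappa}{2\eta}-\frac{5\kappa}\eta<0\;.
\]
So for every $\nu$, some move has $\E_\nu J_\pi<0$.

Suppose that no mixture satisfied \eqref{eq:mixture}. In the space of continuous functions on the ball, the convex hull of the $J_\pi$ would then miss the open convex cone of strictly negative functions. The Hahn--Banach and Riesz theorems would supply a probability measure $\nu$ with $\E_\nu J_\pi\ge0$ for every $\pi$, a contradiction. Because \eqref{eq:mixture} is strict and the ball is compact, the weights and the entries of the moves can be taken rational. Choosing the first such mixture in a fixed enumeration makes the algorithm measurable.

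\paragraph{Summing over rounds.} Apply \eqref{eq:mixture} at the true $\bt$ in each round, and take expectations. The potentials and the logarithms telescope. The last potential is non-negative, and the last value of $\tau$ is at most $\kappa+n\ell/\kappa$. Therefore
\[
R_n\le\frac{5\kappa n}\eta+\omega\Big(\kappa+2\kappa\log\big(1+n\ell/\kappa^2\big)\Big)
=\frac{5\kappa n}\eta+\omega\kappa\Lambda=7\kappa\sqrt{n\Lambda}+8\kappa\sqrt\ell\,\Lambda\;,
\]
as required.\qed

\section{Implications of Theorems~\ref{thm:lower} and~\ref{thm:upper}}\label{sec:implications}

\paragraph{The size of $\kappa$.} By \eqref{eq:kappa}, $\kappa^2=\sum_j\kappa/(1+\kappa\mu_j)$. The $j$th term is at most $\min\{\kappa,1/\mu_j\}\le\min\{j,1/\mu_j\}+\max\{\kappa-j,0\}$, and the last quantities sum to at most $\kappa^2/2$. This gives the first inequality in \eqref{eq:rate}. The terms of \eqref{eq:kappa} are non-increasing, so $j/(1+\kappa\mu_j)\le\kappa$. Hence $1/\mu_j\le\kappa$ whenever $j\ge2\kappa$. It follows that $\min\{j,1/\mu_j\}\le\min\{2\kappa,1/\mu_j\}\le3\kappa/(1+\kappa\mu_j)$ for every $j$, which gives the second inequality. Some resulting values are listed below.
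\begin{center}
\begin{tabular}{lll}
\hline
Super arms & Profile & Order of $\kappa$\\
\hline
co-linear & $(0,\dots,0,1)$ & $d$\\
orthonormal, $k\le d$ & $d-k$ zeros, then $k$ ones & $d-k+\sqrt d$\\
power law, $0\le q\le1$, $k\ge d$ & $\mu_j=(d+1-j)^{-q}$ & $d^{(1+q)/2}$\\
evenly spaced singular values, $k\ge d$ & $\mu_j=(j/d)^2$ & $d^{2/3}$\\
isotropic, $k\ge d$ & $(1,\dots,1)$ & $\sqrt d$\\
\hline
\end{tabular}
\end{center}

\paragraph{Orthonormal super arms.} A profile fixes the shape of a super arm but not its scale. The lower bound survives when the contexts must also have unit length.

\begin{corollary}\label{cor:ortho}
Let $2\le k\le d$, let $\kappa$ correspond to the orthonormal profile, and let $n\ge20\kappa^2$. For every algorithm there is an instance, with the linear reward and Gaussian noise, in which every feasible super arm consists of $k$ orthonormal vectors and
\[
R_n\ge C\max\Big\{\frac{d-k}{52}\sqrt{n\log(n/\kappa^2)}\;,\ \frac\kappa{30}\sqrt n\Big\}\;.
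\]
\end{corollary}

\begin{proof}
For this profile, $\bX[\bb]$ has orthonormal columns when $\|\bb\|=1$. For the first bound assume $k<d$, and take $p=d-k\le d-2$ in Section~\ref{sec:lower}. Bring each $\bb_s(\bu)$ to unit length by adding a non-negative multiple of $\be_{d-1}$. Rewards are unchanged because $\theta_{d-1}=0$, and \eqref{eq:row} still holds because $\mu_j=0$ for $j\le p$. Now apply \eqref{eq:generallog}.

For the second bound take $p=d-1$ and $L=1$ in \eqref{eq:general}. All the $\bb_1(\bu)$ then have the same length, which is at most $1$. Dividing the contexts by this length, and multiplying $\bt$ by it, changes no score.
\end{proof}

For $k\le d/2$ this lower bound has the same order, for large $n$, as the upper bound of Theorem~\ref{thm:upper} for arbitrary super arms. In that range, exact orthonormality improves the minimax regret by at most a constant factor.

\paragraph{C$^2$UCB.} Given $\bV=\rho\bI$ and radii $\alpha_t$, C$^2$UCB forms the ridge estimate $\hat\bt=\bV_{t-1}^{-1}\sum_{s<t}\bX_s(S_s)\by_s$. It gives a context $\bx$ the optimistic score $\bx^T\hat\bt+\alpha_t\|\bx\|_{\bV_{t-1}^{-1}}$, and plays the super arm of highest reward at these scores. The analysis of \citet{oetomo2019} assumes $\rho\ge k$. For the profile $(0,1,\dots,1)$ and $\ell=1$, Theorem~\ref{thm:upper} achieves regret $O(C\sqrt{dn\log n})$. No non-decreasing choice of radii brings C$^2$UCB near this dependence on $d$.

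\begin{proposition}\label{prop:c2ucb}
Let $k=d-1\ge40$ and $\rho\ge k$, and let $n\ge4k\rho$ be divisible by $4$. For any numbers $0\le\alpha_1\le\dots\le\alpha_n$ there is an instance with profile $(0,1,\dots,1)$ and $\ell=1$ on which C$^2$UCB has $R_n\ge C\sqrt{\rho kn}/160\ge C(d-1)\sqrt n/160$.
\end{proposition}

\begin{proof}
Use the linear reward with $C=1$ and standard Gaussian noise, and put $\alpha=\sqrt\rho/7$.

Suppose first that $\alpha_{n/2}\ge\alpha$. In every round offer the super arms $\{\be_i\}_{i\le k}$ and $\{\be_i/2\}_{i\le k}$. Let $\bu=k^{-1/2}\sum_{i\le k}\be_i$ and $\bt=-\delta\bu$, where $\delta=\frac\alpha2\sqrt{k/(\rho+n)}\le1$. The first super arm has gap $\delta/2$. On the first $k$ coordinates $\bV_{t-1}=v\bI$, with $(t-1)/4\le v\le\rho+n$. Also $\bu^T\hat\bt\ge-\delta+M/v$, where the noise martingale $M$ has $\E M^2\le t-1$. For $t>n/2$ the optimistic reward of the first super arm is therefore
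\[
\bu^T\hat\bt+\alpha_t\sqrt{k/v}\ge M/v+\tfrac\alpha2\sqrt{k/v}\;.
\]
The optimistic reward of the second is half that of the first. So the first is played unless $M\le-\frac\alpha4\sqrt{k(t-1)}$, which by Chebyshev's inequality has probability at most $16/(\alpha^2k)<1/2$. Hence $R_n\ge n\delta/8\ge\sqrt{\rho kn}/160$.

Suppose instead that $\alpha_{n/2}<\alpha$. Let $\bt=-0.6\,\be_1+0.8\,\be_d$, and offer only $\{\be_i\}_{i\le k}$ for $n/4$ rounds. At that point $\hat\theta_d=0$ and $\Tr(\bV_{n/4}^{-1})\le2/\rho$, and $\hat\theta_1\le-0.3$ with probability at least $1/2$. From then on, offer the empty super arm and $\bX[\bb]$ for $\bb=(\be_1+\be_d)/\sqrt2$. The latter has reward $0.2/\sqrt2$. On the event above, its optimistic reward is at most
\[
\bb^T\hat\bt+\alpha\sqrt{\Tr(\bV_{n/4}^{-1})}\le-0.3/\sqrt2+\sqrt2/7<0\;.
\]
C$^2$UCB thus plays the empty super arm, learns nothing, and continues to do so until round $n/2$. Hence $R_n\ge n/57\ge\sqrt{\rho kn}/160$.
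\end{proof}

\section{Discussion}\label{sec:discussion}

The two proofs give the same reading of \eqref{eq:kappa}. A direction that every super arm observes with relative strength well above $1/\kappa$ is learnt without effort, while a weaker one must be explored. The right side of \eqref{eq:kappa} is a smooth count of the weak directions. Exploring $\kappa$ of them gives each a share $1/\kappa$ of the learner's effort, so the count and the threshold determine each other. Regret therefore depends on how many directions a super arm misses. The slack in \eqref{eq:source} appears as soon as a super arm covers two directions, which is why it is a poor guide to the possible improvement.

The profile depends on the coordinates used. The proof of Theorem~\ref{thm:upper} needs only the profile condition, $\|\bt\|\le1$ and $\lambda_d(\bX\bX^T)\le\ell$. It may thus be applied after any fixed linear change of coordinates, with $\ell$ adjusted accordingly. This can help when all contexts share a dominant direction, such as an intercept.

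Some questions remain. The algorithm of Section~\ref{sec:upper} is not claimed to be efficient, and we do not know whether an algorithm restricted to the optimisation oracle of C$^2$UCB can attain \eqref{eq:rate}. Our hard instances, like that of \citet{takemura2021} for the leading term, have exponentially many arms, and smaller $m$ may allow smaller regret. We have not shown that the additive term in Theorem~\ref{thm:upper} is sharp. Finally, for exactly orthonormal super arms, Corollary~\ref{cor:ortho} and Theorem~\ref{thm:upper} agree up to a constant when $d-k\ge\sqrt d$, but otherwise only up to a factor of order $\sqrt{\log n}$.

\end{document}
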